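# Sleeping Bandit Problems with Multiple Plays and Availability-Dependent Losses: Lower Bound and Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what it costs to let the losses depend on the available set in the sleeping bandit problem with multiple plays. There are $N$ arms, $k$ plays per step and $T$ steps. The arms are available independently, with probabilities in $[\alpha,\beta]$. Under mild conditions on these parameters, the minimax regret against the best ranking of the arms is

$$\sqrt{\beta N\cdot\min\{N,\,k/\alpha\}\cdot T},$$

up to logarithmic factors when $k\ge 64\ln N$, and up to a further factor $N^{o(1)}$ for smaller $k$. The lower bound holds even for known probabilities and stationary losses. Dependence is therefore almost free when the arms are equally available. When they are not, it can force regret close to $N\sqrt T$. We also show that regret $\tilde O(N\sqrt T)$ is attainable for every $k$ with no stochastic assumption at all.

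## 1 Introduction

A recommendation system that shortlists items for a downstream ranker has to cope with items going out of stock. A stock-out removes one option, and it also changes the value of the others. Demand for a sold-out hotel moves to its neighbours, and an accessory loses its appeal when the main product is missing. The loss of an item therefore depends on what else is available.

Yuan, Woon and Coba [1] model this candidate generation task as a sleeping bandit with multiple plays. They prove regret $O(kN^2\sqrt{T\log T})$ under two assumptions: the availabilities are independent Bernoulli variables, and the losses are independent of the available set. The second assumption excludes the effects above. It is shared by the single-play algorithm that they extend [2], and by earlier work on stochastic availability [3, 4]. Under it, Schneider and Zimmert [5] obtain $\tilde O(\sqrt{NT})$ for $k=1$. For comparison, regret $\tilde O(\sqrt{kNT})$ is attainable with $k$ plays when no arm sleeps [6, 7].

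Without the second assumption, the usual benchmark is the best ranking of the arms. For $k=1$, Kleinberg, Niculescu-Mizil and Sharma [8] prove an upper bound $O(N\sqrt{T\log N})$ and a lower bound $\Omega(N\sqrt T)$. Their lower bound uses an adversary who controls availability. For general $k$, running the slate algorithm of [7] on all $N!$ rankings gives $O(N\sqrt{kT\log N})$, the best bound we know of in the literature. Losses correlated with availability also appear in the computational hardness results of [9, 10] and in the comparison of regret notions in [11].

These works leave open whether Bernoulli availability is of any statistical help once the losses can react to it. We answer this question with three results: 1) we prove a lower bound showing that dependence multiplies the rate $\sqrt{kNT}$ by about $\sqrt{\beta/\alpha}$, until the rate saturates at $N\sqrt{\beta T}$; 2) we give an algorithm that nearly matches this bound throughout the range; and 3) we show that the same algorithm has regret $\tilde O(N\sqrt T)$ when both availability and losses are adversarial.

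Up to logarithms, the third result gains a factor $\sqrt k$ over [7], and a factor $kN$ over [1] while using neither of its assumptions. By the first result, restoring Bernoulli availability alone cannot improve it by any power of $N$.

## 2 Motivation and Problem Setup

We keep the availability model of [1] and allow the losses to depend on the stock. The benchmark is the natural static candidate generator, which keeps one priority list and returns the first $k$ items in stock.

**Problem setup:** At each step $t\in[T]$ the learner sees a set $S_t\subseteq[N]$ and selects $\Omega_t\subseteq S_t$ with $|\Omega_t|=\min\{k,|S_t|\}$. It then suffers and observes $\ell_t(i)\in[0,1]$ for each $i\in\Omega_t$. For a ranking $\sigma$ of the arms, let $\sigma(S)$ be the first $\min\{k,|S|\}$ arms of $S$. The regret is

$$R_T=\max_\sigma\ \mathbb E\Big[\sum_{t=1}^T\sum_{i\in\Omega_t}\ell_t(i)-\sum_{t=1}^T\sum_{i\in\sigma(S_t)}\ell_t(i)\Big].\tag{1}$$

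**Assumptions:** The vector $\ell_t$ may depend on the past and on $S_t$, but not on the learner's random draw at step $t$. We call the losses *stationary* if there are fixed functions $f_i$ such that, given the past and $S_t$, the $\ell_t(i)$ are independent Bernoulli variables with means $f_i(S_t)$.

Unless stated otherwise, arm $i$ belongs to $S_t$ with probability $a_i\in[\alpha,\beta]$, independently of the other arms and of the past. We write

$$D=\min\{N,\ k/\alpha\}.$$

This is roughly how far down a ranking one may have to look to find $k$ available arms.

The regret in [1] is taken against all maps from available sets to selections. If the losses are oblivious and independent of the available sets, the best such map ranks the arms by $\sum_t\ell_t(i)$, so the two definitions agree. In general, (1) is the smaller quantity, so our lower bound applies to both.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides powers of $\log(NT)$.

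## 3 Algorithm

The algorithm maintains a distribution over *score vectors* $x\in[N]^N$. A score vector ranks the arms by increasing score, with ties broken by index, and $x(S)$ denotes the selection made by this ranking. Set

$$L=\lfloor\log_4k\rfloor,\qquad \lambda=\frac1{N^2T},\qquad \Lambda=\ln(N^3T).$$

Let $A=(A_0,\dots,A_L)$ be a random chain of sets in which $A_0=[N]$, and $A_{l+1}$ keeps each element of $A_l$ independently with probability $1/4$. For distributions $\nu,\mu$ on score vectors and $I\subseteq[N]$, let $K_I$ be the relative entropy of the law of $x_I=(x_i)_{i\in I}$ under $\nu$ with respect to its law under $\mu$. Define

$$\operatorname{Div}(\nu\|\mu)=\sum_{l=0}^L\mathbb E_A\Big[4^lK_{A_l}+\sum_{i=1}^N\big(K_{A_l\cup\{i\}}-K_{A_l}\big)\Big].\tag{2}$$

---

**Algorithm 1: Mirror descent over subsampled rankings**

**Input:** $N$, $k$, $T$ and a learning rate $\eta>0$.

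**Initialization:** Under $\mu_1$ the scores are independent. Each takes every value in $[N-1]$ with probability $N^{-2}$, and the value $N$ otherwise.

**For** $t=1,\dots,T$:

1. Receive $S_t$ and set $q_t(i)=\mathbb P_{x\sim\mu_t}(i\in x(S_t))$.
2. Draw $\Omega_t$ from $q_t$ by dependent rounding and play it.
3. Set $\hat\ell_t(i)=\ell_t(i)\mathbf 1(i\in\Omega_t)/(q_t(i)+\lambda)$.
4. Set $\mu_{t+1}=\arg\min_\nu\big\{\eta\,\mathbb E_{x\sim\nu}\sum_{i\in x(S_t)}\hat\ell_t(i)+\operatorname{Div}(\nu\|\mu_t)\big\}$.

---

Step 2 uses the following result [12]. For every $q\in[0,1]^N$ with integer sum, there is a random set $\Omega$ of exactly that size such that

$$\mathbb P(i\in\Omega)=q(i),\qquad \mathbb P(i,j\in\Omega)\le q(i)q(j)\quad(i\ne j).\tag{3}$$

The mixture decomposition in [1] guarantees only the first property. Dependent rounding was applied to multiple plays in [6], and negative correlation is exploited for semi-bandits with graph feedback in [13]. The term $\lambda$ in Step 3 is implicit exploration [14], as in [1, 2].

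Step 4 is what removes the polynomial dependence on $k$. A ranking selects an arm if its score falls before a cutoff determined by the other available arms. A $4^{-l}$ fraction of the scores locates this cutoff to within about $2^l\sqrt k$ available arms. Coarse levels thus decide many arms from few scores, and fine levels use many scores but decide few arms. The weights in (2) balance the two. This is a form of chaining, which has been used for nonparametric bandits in [15].

**Time complexity of Algorithm 1:** Step 4 is a convex program in $N^N$ variables, so the algorithm serves to identify the statistical limit. For adversarial availability, a polynomial-time algorithm with comparable regret would learn DNF formulas in polynomial time, even for $k=1$ [9].

## 4 Theoretical Results

**Theorem 1.** *There are absolute constants $N_0,c,C$ with the following property. Let $N\ge N_0$ and $T\ge N^2$. Let $0<\alpha\le\beta\le1$ with $\alpha\le1/2$ and $\beta N\ge16(k+\ln N)$. Then there is $a\in[\alpha,\beta]^N$ such that every learner, even one that knows $a$, satisfies*

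$$R_T\ \ge\ \sqrt{\beta NDT}\times\begin{cases}c/\ln N&\text{if }k\ge64\ln N,\\[2pt] e^{-C\sqrt{\ln N}}&\text{if }k<64\ln N\end{cases}$$

*for some stationary losses.*

As in the classical lower bound [16], we hide one useful option among many. Here the option is useful only when fewer than $k$ arms of a secret set are available. A ranking exploits this by listing the secret set first, much as rankings encode disjunctions in [9]. We arrange that the learner cannot even recognize the useful option until it has sampled it enough to learn a large part of the secret.

The tool is a family of nearly orthogonal functions, an idea from statistical query lower bounds [17]. Functions of high degree that correlate with simple classifiers are used in [18], and periodic functions of a hidden linear form in [19].

**Proof.** Put

$$d=\lceil\sqrt{\ln N}\rceil,\qquad p=\max\Big\{\alpha,\frac{8(k+d)}N\Big\},\qquad b=\lfloor1/\beta\rfloor,\qquad M=\Big\lfloor\frac N{2b}\Big\rfloor.$$

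Take disjoint *blocks* $B_1,\dots,B_M$ of $b$ arms each, and give their arms availability $\beta$. The remaining arms form a set $F$ and have availability $p$. The hypotheses give

$$\alpha\le p\le\min\{\beta,\tfrac12\},\qquad M\ge\frac{\beta N}4,\qquad |F|\ge\frac N2,\qquad \frac{D}{8(k+d)}\le\frac1p\le\frac N{8(k+d)}.\tag{4}$$

Below, $S$ is a random available set. For $s\in(0,1]$, the probability that exactly one of $\lfloor1/s\rfloor$ arms with availability $s$ is available equals

$$\lfloor1/s\rfloor\, s\,(1-s)^{\lfloor1/s\rfloor-1}\ge\frac1{2e}>\frac16.\tag{5}$$

We first reduce the theorem to the construction of a family of functions.

**Lemma 2.** *Let $\gamma\in[1/N,1]$ and $h\in[16\ln N,N]$. Let $\mathcal U$ be a finite index set with $|\mathcal U|\ge e^h$. Suppose each $u\in\mathcal U$ has a set $U_u\subseteq F$ and a function $g_u(S)\in[-1,1]$, depending only on $S\cap F$, such that*

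$$\mathbb E\big[g_u(S)\mathbf 1(|S\cap U_u|<k)\big]\ge\gamma,\qquad \mathbb E\big[g_u(S)g_v(S)\big]\le N^{-4}\quad(u\ne v).\tag{6}$$

*Then every learner has $R_T\ge\gamma^2\sqrt{MhT}/2880$ for some stationary losses.*

*Proof of Lemma 2.* Set

$$\Delta=\frac\gamma{120}\sqrt{\frac{Mh}T}\le\frac1{120},\qquad \epsilon=\frac{\gamma\Delta}{18},\qquad Q=\frac{\Delta T}{\epsilon}=\frac{18T}\gamma,\qquad n_*=\Big\lfloor\frac h{10\Delta^2}\Big\rfloor\ge\frac h{20\Delta^2}.$$

In the null instance, arms of $F$ have mean loss $1/2$ and block arms have mean loss $\theta=1/2+\epsilon$. Instance $(j,u)$ differs in one respect: when exactly one arm of $B_j$ is available, that arm has mean loss $\theta-\Delta g_u(S)$.

We bound the regret averaged over uniform $(j,u)\in[M]\times\mathcal U$. By conditioning on its random seed, we may take the learner to be deterministic. Define the *gain* of a selected arm as $1/2$ minus its mean loss. The learner and the ranking select equally many arms, so the regret is the difference of their expected gains.

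*The gain of a ranking.* In instance $(j,u)$, list $U_u$ first, then $B_j$, then the rest of $F$, and then the other blocks. When $B_j$ has exactly one available arm, this ranking selects it if and only if $|S\cap U_u|<k$.

The ranking selects at most $|S\cap B_j|+(k-|S\cap F|)_+$ block arms. The first term has mean at most $1$. For the second, put $\bar y=p|F|\ge4k$. The inequality $(k-y)_+\le(\bar y-y)^2/(4(\bar y-k))$ and the bound $\operatorname{Var}|S\cap F|\le\bar y$ show that its mean is at most $1/2$. By (5) and (6), the expected total gain of the ranking is at least

$$T\Big(\frac{\gamma\Delta}6-\frac{3\epsilon}2\Big)=\frac{\gamma\Delta T}{12}.\tag{7}$$

*The gain of the learner.* Say that the learner *probes* block $j$ at step $t$ if exactly one arm of $B_j$ is available and the learner selects it. Let $Z_{t,j}$ be the indicator of this event. Let $\tau_j$ be the step of the $n_*$-th probe of block $j$, or $T$ if there is no such probe.

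Let $E_j$ be the event that this probe occurs and that at most $Q$ probes, counted over all blocks, are made through step $\tau_j$. On any trajectory, at most $Q/n_*$ of the events $E_j$ occur, as one sees by counting probes at the last of their times $\tau_j$.

The learner's total gain $G$ in instance $(j,u)$ satisfies

$$G\le\Delta\sum_{t\le\tau_j}Z_{t,j}\,g_u(S_t)+\Delta T\,\mathbf 1(E_j).\tag{8}$$

Indeed, $G$ minus the first term is at most $\Delta\sum_{t>\tau_j}Z_{t,j}-\epsilon\sum_{t,j'}Z_{t,j'}$. This quantity never exceeds $\Delta T$. It is nonpositive if block $j$ receives fewer than $n_*$ probes, or if there are more than $Q$ probes in all.

*The secret remains hidden until $\tau_j$.* Fix $j$. Let $\mathbb P_0$ be the law under the null instance, and let $\mathbb P_j$ be the law under instance $(j,u)$ with uniform $u$. Let $\mathcal H_t$ be the history through step $\min\{t,\tau_j\}$. Let $\Phi_t^u$ be the likelihood ratio of $\mathcal H_t$ under instance $(j,u)$ with respect to the null instance.

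This ratio is a product of at most $n_*$ factors, one for each probe of block $j$. Under $\mathbb P_0$, given the past and the current available set, each factor has second moment at most $1+\Delta^2/(\theta(1-\theta))\le1+5\Delta^2$. Dividing $(\Phi_t^u)^2$ by $1+5\Delta^2$ once for each probe therefore gives a supermartingale. Hence

$$\mathbb E_0(\Phi_t^u)^2\le e^{5\Delta^2n_*}\le e^{h/2}.$$

Under $\mathbb P_j$, the history has density $|\mathcal U|^{-1}\sum_v\Phi_t^v$ with respect to $\mathbb P_0$, and the posterior of $u$ is $\rho_t(u)=\Phi_t^u/\sum_v\Phi_t^v$. Thus

$$\mathbb E_j\sum_u\rho_t(u)^2=\frac1{|\mathcal U|}\mathbb E_0\frac{\sum_u(\Phi_t^u)^2}{\sum_u\Phi_t^u}\le\frac1{|\mathcal U|}\mathbb E_0\Big(\sum_u(\Phi_t^u)^2\Big)^{1/2}\le\Big(\frac{e^{h/2}}{|\mathcal U|}\Big)^{1/2}\le N^{-4}.$$

Let $\bar g_t=\sum_u\rho_{t-1}(u)g_u$. The set $S_t$ is independent of $(u,\mathcal H_{t-1})$. Expanding the square and applying (6) to the off-diagonal terms gives

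$$\mathbb E_j\,\bar g_t(S_t)^2\le2N^{-4}\qquad\text{for every }t.\tag{9}$$

The variable $\mathbf 1(t\le\tau_j)Z_{t,j}$ is a function of $(\mathcal H_{t-1},S_t)$. We may therefore replace $g_u$ by $\bar g_t$ in the expectation of the first term of (8). By (9), that expectation is at most $\sqrt2\,\Delta T/N^2$.

*The block remains unrecognized until $\tau_j$.* Given $(\mathcal H_{t-1},S_t)$ with $t\le\tau_j$, the observations at step $t$ have the same law under $\mathbb P_j$ and $\mathbb P_0$, except for a probe of block $j$. The outcome of that probe is independent of the other observations. It is Bernoulli with mean $\theta-\Delta\bar g_t(S_t)$ under $\mathbb P_j$, and with mean $\theta$ under $\mathbb P_0$.

By the chain rule, the inequality $\mathrm{KL}\le\chi^2$ and (9), the laws of $\mathcal H_T$ satisfy

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le5\Delta^2\sum_{t=1}^T\mathbb E_j\,\bar g_t(S_t)^2\le10\Delta^2TN^{-4}\le\gamma^2/N^2.$$

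The sum includes steps without a probe, so the bound holds however the learner chooses when to probe. Since $E_j$ is determined by $\mathcal H_T$, Pinsker's inequality gives $\mathbb P_j(E_j)\le\mathbb P_0(E_j)+\gamma/N$. Moreover,

$$\frac1M\sum_j\mathbb P_0(E_j)\le\frac Q{Mn_*}\le\frac{360\,T\Delta^2}{\gamma Mh}=\frac\gamma{40}.$$

For $N\ge180$, the learner's average gain is therefore at most

$$\Delta T\Big(\frac{\sqrt2}{N^2}+\frac\gamma N+\frac\gamma{40}\Big)\le\frac{\gamma\Delta T}{24}.$$

Subtracting this from (7) leaves $\gamma\Delta T/24=\gamma^2\sqrt{MhT}/2880$. ∎

Since $M\ge\beta N/4$, it remains to find families with $h$ close to $D$ and $\gamma$ not too small. There are three cases.

**Case 1: $k\ge64\ln N$.** Let $n=\lceil k/p\rceil$. Since $d\le k$, (4) gives $n\ge\max\{2k,D/16\}$ and $2n\le|F|$. Fix $n$ disjoint pairs of arms in $F$. A word $u\in\{0,1\}^n$ picks one arm from each pair, and these arms form $U_u$.

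Let $\mathcal U$ be a maximal set of words with pairwise Hamming distances at least $n/4$. By Hoeffding's inequality, a ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of all words. We can therefore take $h=n/8$, which lies in $[16\ln N,N]$.

Put $Y_u=|S\cap U_u|$ and $\omega_0=9\sqrt{(\ln N)/k}$, so that $2\omega_0<\pi$. For a frequency $\omega\in[\omega_0,2\omega_0]$ chosen below, define

$$g_u(S)=\sin\big(\omega(k-\tfrac12-Y_u)\big).$$

To check near-orthogonality, write

$$g_ug_v=\tfrac12\cos\big(\omega(Y_u-Y_v)\big)-\tfrac12\cos\big(\omega(2k-1-Y_u-Y_v)\big).$$

For $u\neq v$, the set $U_u\triangle U_v$ has at least $n/2$ arms. Each of them enters both $Y_u-Y_v$ and $Y_u+Y_v$ with coefficient $\pm1$. Also,

$$|1-p+pe^{\pm\mathrm i\omega}|^2=1-4p(1-p)\sin^2(\omega/2)\le e^{-2p\omega^2/\pi^2}.$$

Factoring the two characteristic functions gives

$$\mathbb E[g_ug_v]\le e^{-np\omega^2/(2\pi^2)}\le N^{-81/(2\pi^2)}\le N^{-4}.$$

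For the first condition in (6), let $\varphi$ be the mass function of $\mathrm{Bin}(n,p)$, with $\varphi(-1)=0$. Since $np\ge k$, the differences $\delta_s=\varphi(k-s)-\varphi(k-s-1)$ are nonnegative for $1\le s\le k$. Summation by parts gives

$$\mathbb E[g_u\mathbf 1(Y_u<k)]=\sum_{r=1}^k\varphi(k-r)\sin\big(\omega(r-\tfrac12)\big)=\sum_{s=1}^k\delta_s\frac{1-\cos\omega s}{2\sin(\omega/2)}\ge\frac1{2\omega_0}\sum_{s=1}^k\delta_s(1-\cos\omega s).$$

Let $s_0=\lceil\sqrt k\rceil\ge4/\omega_0$. For $s\ge s_0$, the average of $\cos\omega s$ over $\omega\in[\omega_0,2\omega_0]$ is at most $2/(s\omega_0)\le1/2$. Hence some $\omega$, the same for all $u$, makes the right side at least $\varphi(k-s_0)/(4\omega_0)$.

The variable $Y_u$ has mean in $[k,k+1]$ and variance in $[k/2,k+1]$. For large $N_0$, the Berry–Esseen theorem gives $\mathbb P(k-2s_0<Y_u\le k-s_0)\ge c$. By monotonicity, $\varphi(k-s_0)\ge c/s_0$. So (6) holds with $\gamma=c/\sqrt{\ln N}$, and Lemma 2 gives $R_T\ge c\sqrt{\beta NDT}/\ln N$.

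**Preparation for $k<64\ln N$.** Now let $n=\lfloor1/p\rfloor$. By (4), $n\ge D/(C\ln N)$.

Reserve a set $F_0\subseteq F$ of $\lceil(k-1)/p\rceil\le N/8$ arms. The variable $|S\cap F_0|$ has mode $k-1$ and variance at most $k$. By Chebyshev's inequality, the event $\mathcal E_0=\{|S\cap F_0|=k-1\}$ has probability at least $1/(7\sqrt k)$.

From $F\setminus F_0$ form $\lfloor3N/(8n)\rfloor\ge d$ disjoint groups $F_1,F_2,\dots$ of $n$ arms each, and identify each group with $[n]$. Put $r=N^{-4/d}$, so that $r^2\ge e^{-8\sqrt{\ln N}}$.

**Case 2: $k<64\ln N$ and $nr^2\ge64\ln N$.** Let $\mathcal U\subseteq\{-1,1\}^n$ be maximal subject to $|\langle u,v\rangle|\le rn$ for $u\ne v$. Hoeffding's inequality gives $|\mathcal U|\ge\frac12e^{nr^2/2}$, so we can take $h=nr^2/4$. Replacing $u$ by $-u$ where needed, assume that at least half the entries of each $u$ equal $+1$.

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and that each of $F_1,\dots,F_d$ has exactly one available arm. Call these arms $i_1,\dots,i_d$. Define

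$$g_u(S)=\mathbf 1(\mathcal E)\prod_{s=1}^du(i_s),\qquad U_u=F_0\cup\bigcup_{s=1}^d\{i\in F_s:u(i)=-1\}.$$

Given $\mathcal E$, the indices $i_s$ are independent and uniform. Therefore, for $u\neq v$,

$$\mathbb E[g_ug_v]=\mathbb P(\mathcal E)\big(\langle u,v\rangle/n\big)^d\le r^d=N^{-4}.$$

On $\mathcal E$, we have $|S\cap U_u|<k$ exactly when all $u(i_s)$ equal $+1$, and then $g_u=1$. By (5), condition (6) holds with $\gamma=12^{-d}/(7\sqrt k)$.

**Case 3: $k<64\ln N$ and $nr^2<64\ln N$.** Here $n$ and $D$ are both at most $e^{C\sqrt{\ln N}}$, so there are at least $\sqrt N$ groups. Let $\mathcal U$ consist of all sets of $40$ group indices. For large $N_0$ we have $|\mathcal U|\ge N^{16}$, so we can take $h=16\ln N$. With $\xi=(1-p)^n\in[1/4,e^{-1/2}]$, define

$$g_u(S)=\mathbf 1(\mathcal E_0)\prod_{s\in u}\big(\mathbf 1(S\cap F_s=\emptyset)-\xi\big),\qquad U_u=F_0\cup\bigcup_{s\in u}F_s.$$

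For $u\ne v$, a group in $u\setminus v$ contributes an independent factor of mean zero, so $\mathbb E[g_ug_v]=0$. On $\mathcal E_0$, we have $|S\cap U_u|<k$ exactly when no arm of the $40$ groups is available. Thus (6) holds with $\gamma=(\xi(1-\xi))^{40}/(7\sqrt k)$.

In Cases 2 and 3 we have $\gamma\ge e^{-C\sqrt{\ln N}}\ge1/N$ and $h\ge De^{-C\sqrt{\ln N}}$. Lemma 2 then gives the second bound of the theorem. ∎

Very little dependence is needed for this bound: in all the instances above, every mean loss is within $N/\sqrt T$ of $1/2$. We next show that the bound is nearly attained.

**Theorem 3.** *Let $N\ge3$ and $1\le k\le N$. Consider either of the following settings.*

*(a) The sets $S_t$ are arbitrary and may depend on the past. Put $m=\bar D=N$.*

*(b) The availabilities are independent with $a\in[\alpha,\beta]^N$, and $k\le\beta N$. Put $m=\beta N$ and $\bar D=\min\{N,\lceil(2k+8\Lambda)/\alpha\rceil\}$.*

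*Let $\Gamma=8(L+1)\bar D\ln N$ and $V=m+25(L+1)k\Lambda$. Then Algorithm 1 with $\eta=\sqrt{\Gamma/(VT)}$ satisfies*

$$R_T\le2\sqrt{\Gamma VT}+2.$$

*This is $O\big(N\sqrt T\log^2(NT)\big)$ in setting (a), and $O\big(\sqrt{\beta NDT}\log^{5/2}(NT)\big)$ in setting (b).*

**Proof.** We first split the selection made by a ranking into levels.

**Lemma 4.** *Fix $S\subseteq[N]$ and let $X_i=\mathbf 1(i\in x(S))$. There are functions $Y_i^l(x,A)\in\{0,1\}$, for $i\in S$ and $0\le l\le L$, such that $Y_i^l$ depends on $x$ only through $x_i$ and $x_{A_l}$, and for every $x$,*

$$X_i\le\mathbb E_A\sum_{l=0}^LY_i^l\le X_i+\lambda,\qquad 4^{-l}\,\mathbb E_A\Big(\sum_{i\in S}Y_i^l\Big)^2\le49k\Lambda.\tag{10}$$

*Proof of Lemma 4.* Let $r_i^l$ be the number of arms of $S\cap A_l$ ranked before $i$. Write $r_i=r_i^0$, so that $X_i=\mathbf 1(r_i<k)$. Put $w_l=2^l\sqrt{3k\Lambda}$ and define

$$X_i^0=X_i,\qquad X_i^l=\mathbf 1\big(r_i^l<4^{-l}(k-w_l)\big)\quad(1\le l\le L),\qquad X_i^{L+1}=0.$$

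Let $Y_i^l=X_i^l\prod_{j>l}(1-X_i^j)$. This has the required dependence on $x$ because the sets $A_l$ are nested. Also, $\sum_lY_i^l=\max_lX_i^l\ge X_i$.

Fix $x$, and call $A$ *good* if

$$\mathbf 1(r_i\le k-2w_l)\le X_i^l\le X_i\qquad\text{for all }i\in S\text{ and }1\le l\le L+1.$$

These inequalities are automatic at levels with $w_l\ge k$, which include $l=L+1$. At any other level, $r_i^l$ has law $\mathrm{Bin}(r_i,4^{-l})$ and is nondecreasing along the ranking. So it suffices to check the right inequality at the arm with $r_i=k$, and the left one at the last arm with $r_i\le k-2w_l$, when these arms exist.

Either failure requires a one-sided deviation of at least $4^{-l}w_l$ in a binomial variable of mean at most $4^{-l}k$. Since $w_l<k$, Bernstein's inequality bounds its probability by $\exp(-4^{-l}w_l^2/(3k))=e^{-\Lambda}$. Hence $A$ is good except with probability at most $2Le^{-\Lambda}\le\lambda$.

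For good $A$ we have $\sum_lY_i^l=X_i$, which proves the first claim. Moreover, $Y_i^l=1$ then forces $k-2w_{l+1}<r_i<k$. The $r_i$ are distinct integers, so $\sum_iY_i^l\le2w_{l+1}$. The second quantity in (10) is thus at most $4^{-l}(2w_{l+1})^2+\lambda N^2\le48k\Lambda+1$. ∎

*Mirror descent.* Let $H_\nu$ denote Shannon entropy under $\nu$. The divergence (2) is the Bregman divergence of

$$\Psi(\nu)=-\sum_{l=0}^L\mathbb E_A\Big[4^lH_\nu(x_{A_l})+\sum_iH_\nu(x_i\mid x_{A_l})\Big].$$

This function is convex, because entropy and conditional entropy are concave in the joint law. Its $l=0$ term is $-H_\nu(x)$. The objective in Step 4 is therefore the negative entropy plus a bounded continuous convex function, so its minimizer is unique and has full support.

Write $z_t=\eta\hat\ell_t$ and $c_t(x)=\sum_{i\in x(S_t)}z_t(i)$. For any score vector $x^*$, the optimality condition in Step 4 and the three-point identity give

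$$\mathbb E_{\mu_{t+1}}c_t-c_t(x^*)\le\operatorname{Div}(\delta_{x^*}\|\mu_t)-\operatorname{Div}(\delta_{x^*}\|\mu_{t+1})-\operatorname{Div}(\mu_{t+1}\|\mu_t).$$

Let $J_t=\mathbb E_{\mu_t}c_t-\mathbb E_{\mu_{t+1}}c_t-\operatorname{Div}(\mu_{t+1}\|\mu_t)$. Summing over $t$ yields

$$\sum_t\big(\mathbb E_{\mu_t}c_t-c_t(x^*)\big)\le\operatorname{Div}(\delta_{x^*}\|\mu_1)+\sum_tJ_t.\tag{11}$$

*The comparator.* Given a ranking $\sigma$, let $x_i^*$ be the position of arm $i$ if that position is at most $\bar D$, and let $x_i^*=N$ otherwise. Then $-\ln\mu_1(x^*)\le2\bar D\ln N+2\le4\bar D\ln N$.

The prior is a product measure and $\mathbb P(i\in A_l)=4^{-l}$. So at every level, each of the two terms in (2) has expectation at most $-\ln\mu_1(x^*)$. Hence $\operatorname{Div}(\delta_{x^*}\|\mu_1)\le\Gamma$.

If $\bar D=N$, then $x^*$ induces $\sigma$. Otherwise we are in setting (b), and the number of available arms among the first $\bar D$ has mean at least $2k+8\Lambda$. By the Chernoff bound, it is at least $k$ except with probability $e^{-\Lambda}$, and in that case $x^*(S_t)=\sigma(S_t)$. Replacing $\sigma$ by $x^*$ therefore changes the regret by at most $kTe^{-\Lambda}\le1$.

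*The stability terms.* Fix $t$ and write $\mu=\mu_t$, $\nu=\mu_{t+1}$ and $z=z_t$. Apply Lemma 4 to $S_t$; all sums over $i$ below run over $S_t$. For any distributions $\nu',\mu'$ and any function $f\ge0$, the Gibbs variational inequality gives

$$\mathbb E_{\nu'}f+\mathrm{KL}(\nu'\|\mu')\ \ge\ -\ln\mathbb E_{\mu'}e^{-f}\ \ge\ \mathbb E_{\mu'}f-\tfrac12\mathbb E_{\mu'}f^2.\tag{12}$$

Fix $A$ and $l$. Let $\psi_i(x_{A_l})=-\ln\mathbb E_\mu[e^{-z_iY_i^l}\mid x_{A_l}]$ and $\psi=\sum_i\psi_i$. Apply (12) first to the conditional laws of $x_i$ given $x_{A_l}$, and then to the laws of $x_{A_l}$ with $f=4^{-l}\psi$. This gives

$$\mathbb E_\nu[z_iY_i^l]+K_{A_l\cup\{i\}}-K_{A_l}\ge\mathbb E_\nu\psi_i,\qquad \mathbb E_\nu\psi+4^lK_{A_l}\ge\mathbb E_\mu\psi-\frac{4^{-l}}2\mathbb E_\mu\psi^2.$$

The second inequality of (12) shows that $\mathbb E_\mu\psi_i\ge(z_i-z_i^2/2)\mathbb E_\mu Y_i^l$. Jensen's inequality gives $0\le\psi\le\mathbb E_\mu[z^\top Y^l\mid x_{A_l}]$, and hence $\mathbb E_\mu\psi^2\le\mathbb E_\mu(z^\top Y^l)^2$. Combining these bounds,

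$$\mathbb E_\mu z^\top Y^l-\mathbb E_\nu z^\top Y^l-4^lK_{A_l}-\sum_i\big(K_{A_l\cup\{i\}}-K_{A_l}\big)\le\frac12\mathbb E_\mu\Big[\sum_iz_i^2Y_i^l+4^{-l}(z^\top Y^l)^2\Big].$$

Now sum over $l$, average over $A$ and use the first part of (10). The terms of (2) with $i\notin S_t$ are nonnegative, so

$$J_t\le\lambda\sum_iz_i+\frac12\sum_{l=0}^L\mathbb E_A\mathbb E_\mu\Big[\sum_iz_i^2Y_i^l+4^{-l}(z^\top Y^l)^2\Big].$$

The right side depends on $\Omega_t$ only through $z$. Let $\mathbb E_t$ denote expectation over $\Omega_t$ given the past, $S_t$ and $\ell_t$. By (3),

$$\mathbb E_tz_i\le\eta,\qquad \mathbb E_tz_i^2\le\frac{\eta^2}{q_t(i)+\lambda},\qquad \mathbb E_tz_iz_j\le\eta^2\quad(i\ne j).$$

Since $\mathbb E_\mu X_i=q_t(i)$, both parts of (10) give

$$\mathbb E_tJ_t\le\eta\lambda N+\eta^2\sum_i\frac{\mathbb E_A\mathbb E_\mu\sum_lY_i^l}{q_t(i)+\lambda}+\frac{49}2\eta^2(L+1)k\Lambda\le\eta\lambda N+\eta^2\big(|S_t|+25(L+1)k\Lambda\big).$$

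In both settings $\mathbb E|S_t|\le m$, so $\mathbb EJ_t\le\eta\lambda N+\eta^2V$.

*Return to the true losses.* The estimates satisfy $\mathbb E_t\hat\ell_t(i)\le\ell_t(i)$ and

$$\mathbb E_t\sum_{i\in\Omega_t}\ell_t(i)=q_t^\top\ell_t\le\mathbb E_t\big[q_t^\top\hat\ell_t\big]+\lambda N.$$

Also, $\mathbb E_{\mu_t}c_t=\eta\,q_t^\top\hat\ell_t$. Taking expectations in (11), dividing by $\eta$ and adding the cost of replacing $\sigma$ by $x^*$, we obtain

$$R_T\le\frac\Gamma\eta+\eta VT+2\lambda NT+1\le2\sqrt{\Gamma VT}+2.$$

Finally, $\Gamma\le C\bar D\Lambda^2$ and $V\le Cm\Lambda^2$ in both settings, and $\bar D\le CD\Lambda$ in setting (b). These give the stated orders. ∎

## 5 Conclusion and Future Work

We have identified how far the guarantee of [1] can be improved once the losses may depend on the available set. In the parameter range of Theorem 1, and up to the factors stated in Theorems 1 and 3, the minimax regret is as follows.

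| Availability | Minimax regret |
|---|---|
| Independent, with equal probabilities | $\sqrt{kNT}$ |
| Independent, in $[\alpha,\beta]$ with $\alpha\ge k/N$ | $\sqrt{(\beta/\alpha)\,kNT}$ |
| Independent, with arbitrary probabilities | $N\sqrt T$ |
| Adversarial | $N\sqrt T$ |

A catalogue that mixes rarely stocked and regularly stocked items can thus be nearly as hard as one whose stock is controlled by an adversary. For $k=1$, the lower bound $N^{1-o(1)}\sqrt T$ and the upper bound of [5] show that independence between losses and availability is worth a factor of about $\sqrt N$.

Three questions remain. We do not know whether the factor $e^{-C\sqrt{\ln N}}$ for small $k$ is necessary. Our rates are worst cases over $[\alpha,\beta]^N$, and the rate for each individual vector $a$ is open. Algorithm 1 also takes exponential time, and it would be useful to find models of substitution between items that admit an efficient method.
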